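\documentclass[10pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[utf8]{inputenc}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{The Price of Stability in Parameter Choice\\ for Tikhonov Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A parameter choice rule should be accurate, with an error close to that of the best parameter, and stable, with a selected parameter that varies little with the noise. We determine when both are possible for Tikhonov regularization under white Gaussian noise. For every matrix, and for both the predictive and the reconstruction risk, we give a necessary and sufficient condition for a prescribed oracle inequality to be compatible with a prescribed small variance of the parameter. The condition is exact up to factors that tend to one, uniformly in the matrix. For singular values $i^{-p}$ we compute the whole optimal trade-off curve for the reconstruction risk, including constants. For the predictive risk there is a threshold: a stable rule must lose an explicit factor $L_*(p)>1$, and any larger factor can be achieved. Over all spectra, the worst such factor is exactly two. In particular, the instability of rules that asymptotically minimize the predictive risk cannot be removed without losing accuracy.
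\end{abstract}

\section{Introduction}

This work concerns the choice of the Tikhonov regularization parameter for linear inverse problems with white Gaussian noise. The accuracy of data-driven rules is well understood. The unbiased predictive risk estimator (UPRE) attains the smallest predictive risk up to a factor close to one and a dimension-free remainder \cite{Kneip}. Penalized risk estimators \cite{Golubev} and rules of Lepskii type \cite{Lepskii,LiWerner} satisfy oracle inequalities for the reconstruction error. In practice, however, the parameters selected by UPRE and by generalized cross validation (GCV) can change by orders of magnitude between noise realizations \cite{Lucka}.

Several remedies have been proposed, e.g., robust GCV \cite{Lukas} and criteria related to the marginal likelihood \cite{KouEfron}. Benvenuto and Jin \cite{BJ} went further. Their rule \texttt{PRO} minimizes a lower bound of the predictive risk that depends on the data only through the signal-to-noise ratio (SNR), and in their simulations it is far more stable than UPRE and GCV. This raises the question of how stable an accurate rule can be. The closest results known to us concern bandwidth selection. Hall and Marron \cite{HallMarron} showed that the rate at which cross validation estimates the optimal bandwidth cannot be improved under minimal smoothness, and Fan and Marron \cite{FanMarron} found the best constant under additional smoothness. These results do not say how much variance can be saved by accepting a given loss of accuracy. The trade-offs in \cite{CLB} concern a different notion, the sensitivity of an estimator to individual observations.

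In this work we answer the question for arbitrary rules. Call a rule $(L,r)$-accurate if, for every solution, its risk is at most $L$ times the oracle risk plus $r\sigma^2$. We prove the following.
\begin{itemize}
\item[(i)] For every matrix, an accurate rule with a prescribed small variance exists if and only if a deterministic two-point inequality holds, up to factors $1+\epsilon$ (Theorem \ref{thm:main}).
\item[(ii)] For singular values $i^{-p}$, let $N(\alpha)=\alpha^{-1/(2p)}$ be the effective dimension. For the reconstruction risk and every $L>1$, we give a formula for the least worst-case variance of $N(\hat\alpha)^{1/2}$. It grows like $(L-1)^{-1/(2p)}$ as $L\to1$ (Theorem \ref{thm:curve}).
\item[(iii)] For the predictive risk, this variance is finite above an explicit threshold $L_*(p)\in(1,2)$ and infinite below it. Below the threshold, one fixed solution defeats every stable rule (Theorem \ref{thm:threshold}).
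\item[(iv)] For the predictive risk and every $L>2$, the variance of the selected noise amplification can be bounded independently of the matrix. The number two cannot be lowered (Theorem \ref{thm:two}).
\end{itemize}
The threshold in (iii) is the height of the barrier between the two minima of a function of the same form as the \texttt{PRO} functional.

The proofs use several known ideas. Lower bounds on variance through information inequalities appear in the study of bias-variance trade-offs \cite{Low,DSH}, and two-point moduli go back to \cite{DonohoLiu}. Our optimal rule combines McShane's Lipschitz extension \cite{McShane} with blockwise thresholding as in \cite{CavalierTsybakov}. It is also well known that balancing bias and variance loses at most a factor two; see, e.g., \cite{BHR}.

Section \ref{sec:background} fixes the setting, and Section \ref{sec:criterion} proves the general criterion. Section \ref{sec:poly} treats polynomially decaying singular values. Section \ref{sec:general} contains the universal bound and discusses severely ill-posed problems and \texttt{PRO}. We conclude in Section \ref{sec:concl}.

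\section{Background and motivation}\label{sec:background}

Let $\mathbf g^\eta=A\mathbf f^\dag+\boldsymbol\eta$, where $\mathbf f^\dag\perp\ker A$ and $\boldsymbol\eta$ is white Gaussian noise of known variance $\sigma^2$. Here $A$ is a matrix or a Hilbert--Schmidt operator with singular system $(s_i,\mathbf u_i,\mathbf v_i)$, $s_1\ge s_2\ge\dots>0$. Put $\lambda_i=s_i^2$ and
\[
y_i=(\mathbf g^\eta,\mathbf u_i)/\sigma=\theta_i+\xi_i,\qquad h_i(\alpha)=\frac{\lambda_i}{\lambda_i+\alpha},
\]
where the $\xi_i$ are independent standard Gaussian variables. The $h_i(\alpha)$ are the nonzero eigenvalues of the influence matrix $X_\alpha=A(A^*A+\alpha I)^{-1}A^*$. For $\gamma\in\{0,1\}$ consider the loss
\[
\ell(\alpha)=\sum_i\lambda_i^{-\gamma}\big(h_i(\alpha)y_i-\theta_i\big)^2 .
\]
In units of $\sigma^2$, this is the squared predictive error of the Tikhonov solution if $\gamma=0$, and its squared reconstruction error if $\gamma=1$. Its mean is $R_\theta(\alpha)=B_\theta(\alpha)+V(\alpha)$, where
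\[
B_\theta(\alpha)=\sum_i\lambda_i^{-\gamma}(1-h_i(\alpha))^2\theta_i^2,\qquad V(\alpha)=\sum_i\lambda_i^{-\gamma}h_i(\alpha)^2 .
\]
The bias $B_\theta$ increases and the variance $V$ decreases in $\alpha$. The vector $\theta$ ranges over all sequences with $\sum_i\lambda_i^{-\gamma}\theta_i^2<\infty$, and $R^*_\theta=\inf_\alpha R_\theta(\alpha)$ is the oracle risk.

A rule is a measurable, possibly randomized, map $y\mapsto\hat\alpha>0$. The part of the data orthogonal to the range of $A$ counts as randomization. For $L\ge1$ and $r>0$, a rule is \emph{$(L,r)$-accurate} if
\[
\E_\theta[\ell(\hat\alpha)]\le LR_\theta^*+r\qquad\text{for all }\theta .
\]
For $\theta\ne0$ we have $R^*_{s\theta}=o(s^2)$ as $s\to\infty$, whereas the loss is of order $s^2$ for parameters bounded away from zero. Hence every accurate rule satisfies
\begin{equation}\label{eq:ray}
\hat\alpha\to0\quad\text{in probability under }s\theta,\text{ as }s\to\infty .
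\end{equation}

We measure stability by $\sup_\theta\Var_\theta\,\phi(\hat\alpha)$, where the \emph{scale} $\phi$ is continuous and strictly decreasing. Assume $r<V(0^+)$ and define $\bar\alpha$ by $V(\bar\alpha)=r$. The scale is \emph{$\tau$-fine} if
\[
|\log(\alpha/\beta)|\le\tau\,|\phi(\alpha)-\phi(\beta)|\qquad\text{for }\alpha,\beta\le2\bar\alpha .
\]
The basic example is $\phi=\tau^{-1}\log(1/\alpha)$, for which $\Var\,\phi(\hat\alpha)\le1$ means that $\log\hat\alpha$ has standard deviation at most $\tau$. Other scales let the required precision depend on $\alpha$.

We use two elementary facts throughout. A change of $\log\alpha$ by $u$ changes $h_i$ and $1-h_i$ by factors of at most $e^{|u|}$. A change of $\log\lambda_i$ by $u$ changes $\lambda_i^{-\gamma}(1-h_i)^2$ by a factor of at most $e^{3|u|}$. Until Section \ref{sec:poly}, $c$ and $C$ denote positive absolute constants.

The first lemma says that a stable rule behaves like a deterministic parameter.

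\begin{lemma}\label{lem:loss}
Let $\beta>0$ be deterministic and $u=|\log(\hat\alpha/\beta)|$.
\begin{itemize}
\item[(i)] $\E_\theta[\ell(\hat\alpha)]\le(1+C\|e^u-1\|_{L^4})^2R_\theta(\beta)$.
\item[(ii)] If $\Pb_\theta(u>\kappa)\le\kappa\le1$, then $\E_\theta[\ell(\hat\alpha)]\ge(1-C\kappa^{1/4})R_\theta(\beta)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $Z=B_\theta(\beta)^{1/2}+(\sum_i\lambda_i^{-\gamma}h_i(\beta)^2\xi_i^2)^{1/2}$. Then $\ell(\beta)\le Z^2$ and $\E Z^4\le CR_\theta(\beta)^2$. Since $|h_i(\hat\alpha)-h_i(\beta)|\le(e^u-1)\min(h_i(\beta),1-h_i(\beta))$, we have
\[
|\ell(\hat\alpha)^{1/2}-\ell(\beta)^{1/2}|\le(e^u-1)Z .
\]
H\"older's inequality gives (i). It gives (ii) when applied to the bound $\ell(\hat\alpha)^{1/2}\ge\ell(\beta)^{1/2}-2\kappa Z-Z1_{u>\kappa}$.
\end{proof}

\section{A criterion for stable parameter choice}\label{sec:criterion}

\subsection{The two-point modulus}

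Suppose that $R_\theta(\alpha)>LR_\theta(\beta)+r$. We say that $\alpha$ \emph{oversmooths} $\theta$ if this holds for some $\beta<\alpha$, and that $\alpha$ \emph{undersmooths} $\theta$ if it holds for some $\beta>\alpha$. Both conditions are open in $\alpha$. They can hold simultaneously, since $R_\theta$ may have several local minima. Separating the bias and variance terms shows the following.
\begin{itemize}
\item Oversmoothing persists when $\theta$ is replaced by $s\theta$ with $s\ge1$.
\item Undersmoothing persists when the $|\theta_i|$ are decreased, and it implies
\begin{equation}\label{eq:under}
\alpha<\bar\alpha\qquad\text{and}\qquad(L-1)B_\theta(\alpha)<V(\alpha).
\end{equation}
\item Every $\alpha<\bar\alpha$ undersmooths $\theta=0$.
\end{itemize}

Fix $\epsilon\in(0,1)$ and put $\delta=\epsilon/20$. Group the indices into blocks according to the value of $\lfloor\delta^{-1}\log\lambda_i\rfloor$. For a nonempty block $I_j$ of size $d_j$, let
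\[
\mu_j=\sum_{i\in I_j}\theta_i^2,\qquad\nu_j=\Big(\frac{d_j-1}{2}\Big)^{1/2},\qquad x_j(\theta)=(\mu_j+\nu_j^2)^{1/2}-\nu_j .
\]
Thus $\mu_j=x_j^2+2\nu_jx_j$ and $\|x(\theta)\|\le\|\theta\|$. The \emph{modulus} $S(L,r)$ is the least $S\ge0$ such that
\begin{equation}\label{eq:modulus}
\phi(\alpha)-\phi(\alpha')\le S\,\|x(\theta)-x(\theta')\|
\end{equation}
whenever $\alpha$ oversmooths $\theta$ and $\alpha'$ undersmooths $\theta'$. It is infinite if there is no such $S$. Only the case $\alpha<\alpha'<\bar\alpha$ needs to be checked.

The coordinates $x_j$ come from the following inequality. A block rotation is an orthogonal map that acts separately on each block.

\begin{lemma}\label{lem:info}
Let $H$ be a statistic with $\Var_\theta H\le1$ for all $\theta$. Then $m(\theta)=\E_\theta H$ is smooth on finite-dimensional subspaces. If $\theta$ and $\theta'$ are finitely supported, there are block rotations $O,O'$ with
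\[
m(O\theta)-m(O'\theta')\le\|x(\theta)-x(\theta')\| .
\]
\end{lemma}
\begin{proof}
Smoothness follows from $m(\theta+v)=\E_\theta[H\exp((v,\xi)-\|v\|^2/2)]$. Restrict $m$ to finitely many blocks containing both supports. The same formula gives $\partial_im=\E[H\xi_i]$ and $\partial_i\partial_lm=\E[H(\xi_i\xi_l-\delta_{il})]$. Bessel's inequality for the Hermite polynomials of degrees one and two yields
\begin{equation}\label{eq:bessel}
\|\nabla m\|^2+\tfrac12\|\nabla^2m\|_F^2\le\Var_\theta H\le1 .
\end{equation}
By convexity, the left-hand side is also at most one for the average of $m(O\theta)$ over block rotations. This average is a function $F$ of the $\mu_j$. Suppose that all $\mu_j>0$. Then its gradient has squared norm $\sum_j4\mu_j(\partial_jF)^2$. Its Hessian equals $2\partial_jF$ times the identity on the $d_j-1$ directions of block $j$ orthogonal to $\theta$. Therefore
\[
\sum_j4(\mu_j+\nu_j^2)(\partial_jF)^2\le1 .
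\]
Since $d\mu_j/dx_j=2(\mu_j+\nu_j^2)^{1/2}$, the function $F$ is $1$-Lipschitz in $x$, and by continuity this holds on the closed orthant. Now choose $O$ with $m(O\theta)$ at most its average, and $O'$ with $m(O'\theta')$ at least its average.
\end{proof}

\subsection{Construction of the rule}

In this subsection $S(L,r)\le1$ and $\phi$ is $\tau$-fine. Define
\[
M(x)=\max\Big\{\phi(\bar\alpha),\ \sup\big\{\phi(\alpha)-\|x-x(\theta)\|:\ \alpha\text{ oversmooths }\theta\big\}\Big\},
\]
where the supremum is over all pairs $(\alpha,\theta)$. Taking $\theta'=0$ in \eqref{eq:modulus} gives $M(0)=\phi(\bar\alpha)$. Hence $M$ is finite and $1$-Lipschitz. The parameter $\alpha=\phi^{-1}(M(x(\theta)))$ is at most every parameter that oversmooths $\theta$. By \eqref{eq:modulus}, it is at least every parameter that undersmooths $\theta$. Both sets are open, so $\alpha$ belongs to neither, and
\begin{equation}\label{eq:selection}
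R_\theta\big(\phi^{-1}(M(x(\theta)))\big)\le LR_\theta^*+r .
\end{equation}

Next we estimate $x(\theta)$. Let $\lambda_{(j)}$ be the largest eigenvalue in block $j$, and let $D_j=1+|\log(\bar\alpha/\lambda_{(j)})|$. Then $\sum_jD_j^{-4/3}\le C/\delta$. Put $\omega_j=\omega D_j^{1/6}$, where $\omega$ is a constant, and $Y_j=\sum_{i\in I_j}y_i^2$. The rule is
\begin{equation}\label{eq:rule}
\hat\alpha=\phi^{-1}(M(\hat x)),\qquad\hat x_j=(\check x_j-\omega_j)_+,\qquad\check x_j=\big((Y_j-2\nu_j^2)_++\nu_j^2\big)^{1/2}-\nu_j .
\end{equation}

\begin{lemma}\label{lem:var}
If $\omega$ is large enough, depending only on $\epsilon$, the following statements hold for every $\theta$.
\begin{itemize}
\item[(i)] With probability at least $1/2$, $x_j(\theta)-2\omega_j\le\hat x_j\le x_j(\theta)$ for all $j$.
\item[(ii)] $\Pb_\theta(|M(\hat x)-\E_\theta M(\hat x)|>t)\le2e^{-t^2/4}$ for all $t>0$.
\item[(iii)] $\Var_\theta M(\hat x)\le1+\epsilon$.
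\end{itemize}
\end{lemma}
\begin{proof}
Write $Y_j=(\sqrt{\mu_j}+\xi_j')^2+W_j$ with independent $\xi_j'\sim\mathcal N(0,1)$ and $W_j\sim\chi^2_{d_j-1}$. Then $\|W_j-2\nu_j^2\|_{L^8}\le C\nu_j$.

\medskip
\noindent Part (i). If $d_j\ge2$, then $|\check x_j-x_j|\le|Y_j-2\nu_j^2-\mu_j|/(\mu_j+\nu_j^2)^{1/2}$. If $d_j=1$, then $|\check x_j-x_j|\le|\xi_j'|$. In both cases $\E|\check x_j-x_j|^8\le C$. Thus
\[
\sum_j\Pb(|\check x_j-x_j|>\omega_j)\le C\sum_j\omega_j^{-8}\le C\omega^{-8}\delta^{-1}\le\tfrac12 .
\]
The moment bound also gives $\E\|\hat x\|^2<\infty$. By approximation, we may therefore assume in (ii) and (iii) that $M$ is smooth and depends on finitely many coordinates.

\medskip
\noindent Part (ii). Where $\check x_j>0$, we have $\|\nabla_y\check x_j\|^2=Y_j/(Y_j-\nu_j^2)\le2$. So $M(\hat x)$ is $\sqrt2$-Lipschitz in $y$, and Gaussian concentration applies.

\medskip
\noindent Part (iii). We use the Poincar\'e inequalities $\Var F(\xi')\le\E[F'(\xi')^2]$ and $\Var F(W)\le2\E[WF'(W)^2]$ for Gaussian and chi-squared variables \cite{BGL}. Tensorization gives
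\[
\Var M(\hat x)\le\E\sum_j(\partial_jM)^2\,\frac{4Y_j-2W_j}{4(Y_j-\nu_j^2)}\,1_{\check x_j>\omega_j}.
\]
The fraction equals one if $d_j=1$. Otherwise $\check x_j>\omega_j$ implies $Y_j-\nu_j^2\ge4\nu_j\omega_j$, so the fraction is at most $1+|W_j-2\nu_j^2|/(8\nu_j\omega_j)$. Since $\sum_j(\partial_jM)^2\le1$, the variance is at most the expected maximum of these bounds. This is at most $1+C(\sum_j\omega_j^{-8})^{1/8}\le1+\epsilon$.
\end{proof}

The thresholds discard part of the signal. The next lemma shows that the condition $S(L,r)\le1$ already makes this harmless, so no assumption on the spectrum is needed.

\begin{lemma}\label{lem:threshold}
If $\tau$ is small enough, depending only on $\epsilon$, then on the event in Lemma \ref{lem:var}(i),
\[
R_\theta(\hat\alpha)\le(1+\epsilon/2)(LR_\theta^*+r).
\]
\end{lemma}
\begin{proof}
On this event $\hat x=x(\tilde\theta)$, where $\tilde\theta$ is obtained by multiplying each block of $\theta$ by a number in $[0,1]$. The function $\Delta=B_\theta-B_{\tilde\theta}$ is nonnegative and nondecreasing. Fix $\beta>0$. By \eqref{eq:selection},
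\begin{equation}\label{eq:tilde}
R_{\tilde\theta}(\hat\alpha)\le LR_{\tilde\theta}(\beta)+r .
\end{equation}
If $\beta\ge\hat\alpha$, adding $\Delta(\hat\alpha)\le L\Delta(\beta)$ gives the same inequality for $\theta$. So let $\beta<\hat\alpha\le\bar\alpha$.

Take $\kappa\in(0,1)$ and let $J=\{j:\lambda_{(j)}\ge\kappa\beta\}$. The blocks outside $J$ contribute at most $(1+\kappa)^2\Delta(\beta)$ to $\Delta(\hat\alpha)$. In the blocks of $J$ we have $h_i(\beta)\ge c\kappa$, whence
\begin{equation}\label{eq:count}
\sum_{j\in J}d_j\lambda_{(j)}^{-\gamma}\le C\kappa^{-2}V(\beta).
\end{equation}
Moreover, $x_j\le\hat x_j+2\omega_j$ gives $\mu_j-\tilde\mu_j\le\kappa^3\tilde\mu_j+\kappa^3d_j+12\kappa^{-3}\omega_j^2$. With $w_j=\lambda_{(j)}^{-\gamma}\min(1,\bar\alpha/\lambda_{(j)})^2$ we obtain
\begin{equation}\label{eq:Delta}
\Delta(\hat\alpha)\le(1+\kappa)^2\Delta(\beta)+C\kappa^3B_{\tilde\theta}(\hat\alpha)+C\kappa V(\beta)+C\kappa^{-3}\omega^2\sum_{j\in J}w_jD_j^{1/3}.
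\end{equation}

To bound the last sum, fix $j\in J$ and put $\alpha_j=\min(\lambda_{(j)},\bar\alpha)/e$ and $\beta_j=\alpha_j/(4\sqrt L)$. Consider a vector with a single nonzero entry $t$, at the eigenvalue $\lambda_{(j)}$. Its bias satisfies $B(\alpha_j)-LB(\beta_j)\ge cw_jt^2$. On the other hand, $LV(\beta_j)+r\le CL^2\kappa^{-2}V(\beta)$, because $\beta_j\ge c\kappa\beta/\sqrt L$ and $r\le V(\beta)$. Hence $\alpha_j$ oversmooths this vector when $w_jt^2=CL^2\kappa^{-2}V(\beta)$ with $C$ large. Now \eqref{eq:modulus} with $\theta'=0$, together with fineness, gives $\log(\bar\alpha/\alpha_j)\le\tau t$. Since $\min(1,\bar\alpha/\lambda_{(j)})\le\log(\bar\alpha/\alpha_j)/D_j$, it follows that
\[
w_j\le C\tau L\kappa^{-1}V(\beta)^{1/2}\lambda_{(j)}^{-\gamma/2}D_j^{-1}.
\]
By \eqref{eq:count} and the Cauchy--Schwarz inequality,
\[
\sum_{j\in J}w_jD_j^{1/3}\le C\tau\kappa^{-2}\delta^{-1/2}LV(\beta).
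\]
Adding \eqref{eq:tilde} and \eqref{eq:Delta} now yields
\[
R_\theta(\hat\alpha)\le\big(1+C\kappa+C\tau\omega^2\kappa^{-5}\delta^{-1/2}\big)\big(LR_\theta(\beta)+r\big).
\]
Choose first $\kappa$ and then $\tau$ small, and take the infimum over $\beta$.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1)$ there is $\tau>0$, depending only on $\epsilon$, such that the following statements hold for all $A$, $\gamma$, $L$, $r$ and every $\tau$-fine scale $\phi$.
\begin{itemize}
\item[(i)] If some $(L,r)$-accurate rule has $\sup_\theta\Var_\theta\,\phi(\hat\alpha)\le1$, then
\[
S\big((1+\epsilon)L,(1+\epsilon)r\big)\le1 .
\]
\item[(ii)] If $S(L,r)\le1$, then the rule \eqref{eq:rule} is $((1+\epsilon)L,(1+\epsilon)r)$-accurate and has $\sup_\theta\Var_\theta\,\phi(\hat\alpha)\le1+\epsilon$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i). Let $m(\theta)=\E_\theta\phi(\hat\alpha)$ and $(L_1,r_1)=(1+\epsilon/3)(L,r)$. Suppose that $m(\theta)=\phi(\alpha)$ with $\alpha\le\bar\alpha$. Chebyshev's inequality and fineness give $\Pb_\theta(|\log(\hat\alpha/\alpha)|>\sqrt\tau)\le\tau$. So for small $\tau$, Lemma \ref{lem:loss}(ii) shows that
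\begin{equation}\label{eq:mean}
m(\theta)=\phi(\alpha),\ \alpha\le\bar\alpha\quad\Longrightarrow\quad R_\theta(\alpha)\le L_1R_\theta^*+r_1 .
\end{equation}

Let $\alpha\le\bar\alpha$ oversmooth $\theta$ with respect to $(L_1,r_1)$. Then it oversmooths $s\theta$ for all $s\ge1$, so $m(s\theta)\ne\phi(\alpha)$ by \eqref{eq:mean}. The function $m(s\theta)$ is continuous, and it tends to infinity by \eqref{eq:ray} and the variance bound. Hence $m(\theta)>\phi(\alpha)$.

Let $\alpha'$ undersmooth $\theta'$ with respect to $(L_1,r_1)$. In the same way, $m(s\theta')\ne\phi(\alpha')$ for $0\le s\le1$. Since $V(\alpha')>r_1$ and $R_0^*=0$, \eqref{eq:mean} gives $m(0)<\phi(\alpha')$. Hence $m(\theta')<\phi(\alpha')$.

Finally, let $\alpha<\alpha'$ oversmooth $\theta$ and undersmooth $\theta'$, respectively, with respect to $(1+\epsilon)(L,r)$. Truncating to sufficiently many blocks preserves these strict inequalities and does not increase $\|x(\theta)-x(\theta')\|$. So we may assume finite support. A block rotation changes the risk by a factor of at most $e^{3\delta}$, and $e^{6\delta}(1+\epsilon/3)\le1+\epsilon$. The two preceding paragraphs therefore apply to all rotations of $\theta$ and $\theta'$, and give $\phi(\alpha)-\phi(\alpha')<m(O\theta)-m(O'\theta')$. Lemma \ref{lem:info} completes the proof of (i).

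\medskip
\noindent Part (ii). The variance bound is Lemma \ref{lem:var}(iii). Define $\beta$ by $\phi(\beta)=\E_\theta\phi(\hat\alpha)$. The event $|\phi(\hat\alpha)-\phi(\beta)|\le3$ has probability greater than $1/2$, so it meets the event in Lemma \ref{lem:var}(i). Lemma \ref{lem:threshold} then gives the deterministic bound
\[
R_\theta(\beta)\le e^{6\tau}(1+\epsilon/2)(LR_\theta^*+r).
\]
By Lemmas \ref{lem:loss}(i) and \ref{lem:var}(ii), $\E_\theta[\ell(\hat\alpha)]\le(1+C\tau)R_\theta(\beta)$. The assertion follows for small $\tau$.
\end{proof}

\subsection{Evaluating the modulus}

Let $L>1$, and let $\alpha$ oversmooth $\theta$ by comparison with $\beta<\alpha$. Put
\[
k^L(\lambda)=\lambda^{-\gamma}\Big(\frac{\alpha^2}{(\lambda+\alpha)^2}-L\frac{\beta^2}{(\lambda+\beta)^2}\Big)_+,\qquad b=LV(\beta)-V(\alpha)+r .
\]
Let $\bar k_j=\max_{i\in I_j}k^L(\lambda_i)$, which vanishes for all but finitely many $j$, and define
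\[
\Phi(x)=\sum_j\bar k_j(x_j^2+2\nu_jx_j),\qquad\Psi(x)=\Big(\sum_j\bar k_j(x_j+\nu_j)^2\Big)^{1/2}.
\]
Then $\Phi(x(\theta))>b$, and $\Psi$ has Lipschitz constant at most $\max_j\bar k_j^{1/2}$. For $\lambda$ between the extreme eigenvalues of block $j$,
\begin{equation}\label{eq:block}
\bar k_j\le e^{3\delta}k^{L'}(\lambda)\qquad\text{whenever }L'\le e^{-6\delta}L .
\end{equation}

For large $L$, only solutions with a single nonzero coefficient matter. Let $S_1(L,r)$ be the supremum of $(\phi(\alpha)-\phi(\bar\alpha))_+/\|\theta\|$ over all such $\theta$ and all $\alpha$ that oversmooth them.

\begin{proposition}\label{prop:single}
If $L\ge C$, then $S_1(L,r)\le S(L,r)\le(1+CL^{-1/2})S_1(L,r)$.
\end{proposition}
\begin{proof}
For the first inequality take $\theta'=0$. For the second, let $\alpha'>\alpha$ undersmooth $\theta'$. By \eqref{eq:under}, $\Phi(x(\theta'))\le CB_{\theta'}(\alpha')\le CV(\beta)$. If $L\ge4$ and $k^L(\lambda_i)>0$, then $h_i(\beta)\ge1/2$. Hence $\sum_j\bar k_j\nu_j^2\le CV(\beta)$. Since $b\ge(L-1)V(\beta)$, we get
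\[
\max_j\bar k_j^{1/2}\,\|x(\theta)-x(\theta')\|\ge\Psi(x(\theta))-\Psi(x(\theta'))\ge(1-CL^{-1/2})\sqrt b .
\]
At the index maximizing $k^L(\lambda_i)$, any single coefficient larger than $(b/\max_j\bar k_j)^{1/2}$ is oversmoothed by $\alpha$. Thus $\phi(\alpha)-\phi(\alpha')\le S_1(L,r)(b/\max_j\bar k_j)^{1/2}$, and the claim follows.
\end{proof}

\section{Polynomially decaying singular values}\label{sec:poly}

In this section $s_i=i^{-p}$ for all $i\ge1$, with $p>1/2$. We write $a=2p$ and $N(\alpha)=\alpha^{-1/a}$, and constants may depend on $p$. Comparison with an integral gives
\begin{equation}\label{eq:V}
V(\alpha)\sim c_\gamma\alpha^{-\gamma}N(\alpha)\quad(\alpha\to0),\qquad c_\gamma=\int_0^\infty\frac{u^{a\gamma}}{(1+u^a)^2}\,du .
\end{equation}
The optimal trade-off between stability and accuracy is
\[
v_\gamma(L)=\inf\Big\{\sup_\theta\Var_\theta\big(N(\hat\alpha)^{1/2}\big):\ \hat\alpha\text{ is $(L,r)$-accurate for some }r<\infty\Big\}.
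\]
To first order, a variance $v$ of $N(\hat\alpha)^{1/2}$ corresponds to a variance $16p^2v/N$ of $\log\hat\alpha$. Any positive multiple of $N^{1/2}$ is a $\tau$-fine scale once $r$ is large, so Theorem \ref{thm:main} applies.

\subsection{The trade-off curve}

For $L>1$ and $t>\sqrt L$, put
\[
K_{L,t}(u)=u^{a(\gamma+2)}\Big(\frac1{(1+u^a)^2}-\frac L{(t+u^a)^2}\Big)_+,\qquad b_{L,t}=c_\gamma\big(Lt^{\gamma+1/a}-1\big),
\]
and define
\begin{equation}\label{eq:Gamma}
\Gamma(L,t)=\sup_{0<z<1/\max K_{L,t}}\Big\{zb_{L,t}-\frac12\int_0^\infty\frac{z^2K_{L,t}^2}{1-zK_{L,t}}\,du\Big\},\qquad\Gamma_\gamma(L)=\inf_{t>\sqrt L}\Gamma(L,t).
\end{equation}

\begin{lemma}\label{lem:Gamma}
The function $\Gamma_\gamma$ is positive and continuous on $(1,\infty)$. Moreover,
\[
\Gamma_\gamma(L)\asymp L^{1+\gamma/2+1/(4p)}\quad(L\to\infty),\qquad\Gamma_1(L)\asymp(L-1)^{1/(2p)}\quad(L\to1).
\]
\end{lemma}
\begin{proof}
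Write $K=K_{L,t}$ and $\psi=\frac12((1-zK)^{-2}-1)$. The expression in braces has derivative $b_{L,t}-\int K\psi$ with respect to $z$. The integral increases strictly from $0$ to $\infty$, since $K$ is Lipschitz near its maximum. So there is a unique maximizer $z$, and at this point
\begin{equation}\label{eq:primal}
\int_0^\infty K\psi\,du=b_{L,t},\qquad\Gamma(L,t)=\int_0^\infty\Big(\sqrt{\psi+\tfrac12}-\sqrt{\tfrac12}\Big)^2du .
\end{equation}
In particular, $\Gamma(L,t)$ is positive and continuous.

The function $K$ is supported on $u^a\le U:=(t-\sqrt L)/(\sqrt L-1)$, and $K\le\min(U^\gamma,U^{\gamma+2})$. For $\gamma=1$ we also have $K\le2(t-1)$. Put $Q=b_{L,t}/\max K$. Restricting to $z\le1/(2\max K)$ for the lower bound, we find
\[
\tfrac14\min\big(Q,\,Q^2U^{-1/a}\big)\le\Gamma(L,t)\le\min\Big(Q,\ \frac{b_{L,t}^2}{2\int K^2}\Big).
\]
Hence $\Gamma(L,t)\to\infty$ as $t\to\sqrt L$ or $t\to\infty$, locally uniformly in $L$. This proves the first assertion.

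For large $L$ we have $U\le2t/\sqrt L$ and $Q\ge cL^{1+\gamma/2}t^{1/a}$, which gives the lower bound. For the upper bound take $t=4\sqrt L$, so that $K(1)\ge3/16$. For $\gamma=1$ and $L$ near one, we have $Q\ge ct^{1/a}$ and $U\le Ct/(L-1)$, which gives the lower bound. For the upper bound take $t=2$, so that $K(u)\ge c$ for $1\le u^a\le c/(L-1)$.
\end{proof}

\begin{theorem}\label{thm:curve}
For the reconstruction risk, $v_1(L)=1/\Gamma_1(L)$ for all $L>1$. For the predictive risk, $v_0(L)\ge1/\Gamma_0(L)$ for all $L>1$, with equality for $L>2$.
\end{theorem}
\begin{proof}
If $\beta=\alpha/t$ and $N=N(\alpha)$, then $k^L(i^{-a})=\alpha^{-\gamma}K_{L,t}(i/N)$.

\medskip
\noindent Lower bound. Let an $(L,r)$-accurate rule have variance at most $v>0$. Increase $r$ so that $\phi=(N/v)^{1/2}$ is $\tau$-fine. Put $L_1=(1+\epsilon)L$, fix $t>\sqrt{L_1}$, and take $\psi$ from \eqref{eq:primal} for $(L_1,t)$. Set $\theta_i^2=(1+\epsilon)\psi(i/N)$. By \eqref{eq:V} and \eqref{eq:primal}, for small $\alpha$ the parameter $\alpha$ oversmooths $\theta$ with respect to $(1+\epsilon)(L,r)$. The triangle inequality gives
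\[
x_j(\theta)\le1+\Big(\sum_{i\in I_j}\Big(\sqrt{\theta_i^2+\tfrac12}-\sqrt{\tfrac12}\Big)^2\Big)^{1/2}.
\]
Only $O(\log N)$ blocks meet the support of $\theta$. Therefore $\|x(\theta)\|^2\le(1+\epsilon+o(1))^2N\Gamma(L_1,t)$. Apply Theorem \ref{thm:main}(i) with $\theta'=0$ and a fixed $\alpha'$, and let $\alpha\to0$. We obtain $1/v\le(1+\epsilon)^2\Gamma(L_1,t)$. Now minimize over $t$ and let $\epsilon\to0$.

\medskip
\noindent Upper bound. Let $\epsilon$ be small, $L'=e^{-7\delta}L>1$, and $r$ large. Let $\alpha$ oversmooth $\theta$ by comparison with $\beta=\alpha/t$, and let $\alpha'>\alpha$ undersmooth $\theta'$. We first show that, for any nonnegative sequence $x$,
\begin{equation}\label{eq:dual}
\Phi(x)>b\quad\Longrightarrow\quad\|x\|^2\ge N\,\Gamma_\gamma(L').
\end{equation}
For $0\le z_j<1$, completing the square gives
\[
x_j^2\ge z_j(x_j^2+2\nu_jx_j)-\nu_j^2\frac{z_j^2}{1-z_j}.
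\]
Take $z_j=ze^{-3\delta}\alpha^\gamma\bar k_j$ with $0<z<1/\max K_{L',t}$. By \eqref{eq:block}, $z_j\le zK_{L',t}(u/N)$ for all real $u$ between the first and last index of $I_j$. These intervals are disjoint and have lengths $2\nu_j^2$. Also $b\ge e^{3\delta}\alpha^{-\gamma}Nb_{L',t}$ for large $r$, by \eqref{eq:V}. Summing over $j$ and maximizing over $z$ proves \eqref{eq:dual}.

Next put $x'=x(\theta')$ and $q^2=N(\alpha')/N(\alpha)<1$. We claim that
\begin{equation}\label{eq:q}
\Phi(x')\le q^2b .
\end{equation}
By \eqref{eq:block}, $\Phi(x')\le e^{3\delta}(B_{\theta'}(\alpha)-B_{\theta'}(\beta))$. Below, $o(1)$ refers to $r\to\infty$.

Let $\gamma=0$ and $L>2$. Then \eqref{eq:under} and \eqref{eq:V} give $B_{\theta'}(\alpha)\le(1+o(1))q^2V(\alpha)/(L-1)$. Since $b\ge(L-1)V(\alpha)$, \eqref{eq:q} follows.

Let $\gamma=1$, and let a dot denote the derivative with respect to $1/\alpha$. Undersmoothing implies that $-\dot B_{\theta'}<\dot V$ at some parameter larger than $\alpha'$. The function $B_{\theta'}$ is convex in $1/\alpha$. The function $\dot V=2\sum_ih_i(1-h_i)^2$ is bounded for $\alpha$ away from zero, and is asymptotic to a multiple of $N(\alpha)$ as $\alpha\to0$. Hence $-\dot B_{\theta'}\le(1+o(1))q^2\dot V$ on $[\beta,\alpha]$. Integrating and using $b\ge L(V(\beta)-V(\alpha))$ gives \eqref{eq:q}.

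The function $\Phi$ is convex and nondecreasing on the orthant, and $\Phi(x'/q)\le\Phi(x')/q^2\le b$. With $x=x(\theta)$ and absolute values taken coordinatewise,
\[
b<\Phi(x)\le q\,\Phi\Big(\frac{x'}q\Big)+(1-q)\,\Phi\Big(\frac{|x-x'|}{1-q}\Big).
\]
Thus the last value of $\Phi$ exceeds $b$, and \eqref{eq:dual} yields
\[
\|x-x'\|\ge\Gamma_\gamma(L')^{1/2}\big(N(\alpha)^{1/2}-N(\alpha')^{1/2}\big).
\]
This says that $S(L,r)\le1$ for $\phi=(\Gamma_\gamma(L')N)^{1/2}$. By Theorem \ref{thm:main}(ii), $v_\gamma((1+\epsilon)L)\le(1+\epsilon)/\Gamma_\gamma(L')$. Replace $L$ by $L/(1+\epsilon)$ and let $\epsilon\to0$.
\end{proof}

\begin{remark}
Lemma \ref{lem:Gamma} gives $v_1(L)\asymp(L-1)^{-1/(2p)}$ as $L\to1$. So a rule that is $(L,r_L)$-accurate for every $L>1$ cannot have a bounded variance of $N(\hat\alpha)^{1/2}$. The relative precision $N^{-1/2}$, which corresponds to the rate in \cite{HallMarron}, is available uniformly over all solutions only at a fixed loss of efficiency.
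\end{remark}

\subsection{A threshold for the predictive risk}

Let $\gamma=0$. For a single nonzero coefficient at a large index $i$, the risk at $\alpha=\lambda_i/t$ is asymptotically proportional to
\[
T_c(t)=(1+t)^{-2}+c\,t^{1/a},
\]
where $c>0$ is inversely proportional to the SNR. This is the form of the \texttt{PRO} functional \cite{BJ}, with $s_1$ replaced by $s_i$. Put
\[
t_0=\frac{\sqrt{1+16p}-3}{2},\qquad\zeta=\frac{1-(1+t_0)^{-2}}{t_0^{1/a}},\qquad L_*(p)=\max_{0\le t\le t_0}T_\zeta(t).
\]
The point $t_0$ is the unique maximizer of $(1-(1+t)^{-2})t^{-1/a}$. So $T_\zeta$ has exactly two global minima, $T_\zeta(0)=T_\zeta(t_0)=1$, and $L_*$ is the height of the barrier between them. Both terms of $T_\zeta$ are less than one on $(0,t_0)$, so $1<L_*<2$. As $p\to\infty$, we have $t_0\to\infty$ and $T_\zeta(t)\to(1+t)^{-2}+1$ for $t>0$, whence $L_*\to2$. Numerically, $L_*(1)\approx1.083$ and $L_*(2)\approx1.266$.

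No solution produces a higher barrier.

\begin{lemma}\label{lem:barrier}
For all $\theta$ and $\beta<\alpha<\beta'$,
\[
R_\theta(\alpha)\le L_*\big(\max\{R_\theta(\beta),R_\theta(\beta')\}+1\big).
\]
\end{lemma}
\begin{proof}
We may assume that $\theta\ne0$. As a function of $1/\alpha$, $B_\theta^{-1/2}$ is increasing and concave, being a multiple of a power mean of order $-2$ of positive affine functions; cf.\ \cite{Reinsch}. Its chord between $1/\beta'$ and $1/\beta$ has positive slope and intercept. Hence there are $\rho,\lambda>0$ with $B_\theta\le\rho^2(1+\lambda/\alpha)^{-2}$ on $[\beta,\beta']$, with equality at both ends. Also $c_0N-1\le V\le c_0N$. It therefore suffices to show that
\[
T_c(t_2)\le L_*\max\{T_c(t_1),T_c(t_3)\}\qquad\text{for }t_1<t_2<t_3\text{ and }c>0 .
\]

The derivative $T_c'$ has the sign of $c/(2a)-t^{1-1/a}(1+t)^{-3}$. So either $T_c$ is increasing, or it has one local maximum $t_-$ followed by one local minimum $t_+$. If $T_c(t_2)$ exceeds both other values, then $t_1<t_-<t_3$, and
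\[
\frac{T_c(t_2)}{\max\{T_c(t_1),T_c(t_3)\}}\le\min\Big\{T_c(t_-),\ \frac{T_c(t_-)}{T_c(t_+)}\Big\}.
\]
Since $\frac d{dc}T_c(t_\pm)=t_\pm^{1/a}$, the first term in the minimum increases with $c$ and the second decreases. Both equal $L_*$ at $c=\zeta$.
\end{proof}

\begin{theorem}\label{thm:threshold}
The following statements hold for the predictive risk.
\begin{itemize}
\item[(i)] Let $\mathbf f^\dag=\sum_{l\ge1}2^{-l}\mathbf v_{i_l}$ with $i_l=2^{l^2}$. Suppose that $\hat\alpha/\alpha_\sigma\to1$ in probability as $\sigma\to0$, where $\alpha_\sigma>0$ is deterministic and continuous in $\sigma$. Then
\[
\limsup_{\sigma\to0}\frac{\E_\theta[\ell(\hat\alpha)]}{R_\theta^*}\ge L_*(p).
\]
\item[(ii)] We have $v_0(L)=\infty$ for $L<L_*(p)$, and $0<v_0(L)<\infty$ for $L>L_*(p)$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i). By Lemma \ref{lem:loss}(ii), it suffices to treat the ratio $R_\theta(\alpha_\sigma)/R_\theta^*$, and we may assume that it is bounded. Then $\alpha_\sigma\to0$, because $R_\theta^*=o(\sigma^{-2})$. Let $t_*$ be the maximizer defining $L_*$. By continuity, there are noise levels $\sigma_l\to0$ with $\alpha_{\sigma_l}=\lambda_{i_l}/t_*$.

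We have $4^l\lambda_{i_l}/\lambda_{i_{l-1}}\to0$. So for fixed $t>0$, the indices other than $i_l$ contribute a vanishing fraction of $B_\theta(\lambda_{i_l}/t)$. Thus, at noise level $\sigma_l$,
\[
R_\theta(\lambda_{i_l}/t)=(1+o(1))\,\theta_{i_l}^2T_c(t)
\]
for some $c$ depending on $l$ but not on $t$. Fix $0<t_1<t_*$. The ratio $T_c(t_*)/T_c(t_1)$ increases with $c$, and $T_c(t_*)/T_c(t_0)$ decreases. Comparing with $c=\zeta$, one of them is at least $L_*/T_\zeta(t_1)$. Let $l\to\infty$ and then $t_1\to0$.

\medskip
\noindent Part (ii). Suppose that an $(L,r)$-accurate rule has bounded variance of $N(\hat\alpha)^{1/2}$. For the solution in (i), define $\alpha_\sigma$ by $N(\alpha_\sigma)^{1/2}=\E_\theta N(\hat\alpha)^{1/2}$. It is continuous by Lemma \ref{lem:info}, and it tends to zero by \eqref{eq:ray}. Hence $\hat\alpha/\alpha_\sigma\to1$ in probability. Since $R_\theta^*\to\infty$, part (i) gives $L\ge L_*$.

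Now let $L>L_*$, and allow constants to depend on $L$. Positivity follows from Theorem \ref{thm:curve}. For finiteness take $e^{6\delta}L_*\le L$ and $r\ge L$. Let $\alpha$ oversmooth $\theta$ by comparison with $\beta$, and let $\alpha'>\alpha$ undersmooth $\theta'$ by comparison with $\beta'$. Delete from $\theta'$ the coordinates with $k^{L_*}(\lambda_i)=0$, and call the result $\theta''$. Then still $R_{\theta''}(\alpha')>L_*(R_{\theta''}(\beta')+1)$.

Apply Lemma \ref{lem:barrier} to whichever of $\alpha,\alpha'$ has the larger risk for $\theta''$. The maximum in that lemma must be attained at $\beta$, so $R_{\theta''}(\alpha)\le L_*(R_{\theta''}(\beta)+1)$. Equivalently,
\[
\sum_ik^{L_*}(\lambda_i)\theta_i'^2\le L_*V(\beta)-V(\alpha)+L_* .
\]
Together with \eqref{eq:block} and $\Phi(x(\theta))>b$, this gives
\[
\Phi(x(\theta))-\Phi(x(\theta'))\ge(L-e^{3\delta}L_*)V(\beta)\ge cN(\beta).
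\]
It also gives $\Psi(x(\theta'))^2\le CN(\beta)$, since $k^{L_*}(\lambda_i)\le1$ and $k^{L_*}(\lambda_i)=0$ for $i>CN(\beta)$. As $\Psi$ is $1$-Lipschitz and $\Psi^2-\Phi$ is constant, we obtain
\[
\|x(\theta)-x(\theta')\|\ge cN(\beta)^{1/2}\ge cN(\alpha)^{1/2}.
\]
Theorem \ref{thm:main}(ii) gives $v_0((1+\epsilon)L)<\infty$. Here $L>L_*$ is arbitrary and $\epsilon$ is arbitrarily small.
\end{proof}

\begin{remark}
The hypothesis of (i) holds whenever $\Var\log\hat\alpha\to0$, with $\log\alpha_\sigma=\E\log\hat\alpha$. For UPRE the ratio in (i) tends to one \cite{Kneip}. So UPRE is unstable at this solution, and so is every modification of it that remains asymptotically efficient.
\end{remark}

\section{General spectra and discussions}\label{sec:general}

\subsection{A universal bound}

Let $\gamma=0$, so that $V(\alpha)^{1/2}=\|X_\alpha\|_F$ is the noise amplification. This scale need not be fine when the spectrum has gaps, so we give a direct construction. Here we allow $\hat\alpha\in[0,\infty]$.

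\begin{lemma}\label{lem:uniform}
Let $2\le L\le3$ and $\epsilon>0$. For every $A$ and $\theta$ there is a random variable $Z\ge0$, with mean bounded in terms of $\epsilon$ only, such that for all $\beta<\alpha$ and $k_i=k^L(\lambda_i)$,
\[
\Big|\sum_ik_i(y_i^2-1-\theta_i^2)\Big|\le\epsilon\sum_ik_i\theta_i^2+\epsilon V(\beta)+Z,\qquad\ell(\alpha)\le(1+\epsilon)R_\theta(\alpha)+Z .
\]
\end{lemma}
\begin{proof}
Let $J$ be an interval of indices with right end $m$. By Gaussian and chi-squared tail bounds, the quantity
\[
\Big|\sum_{i\in J}(y_i^2-1-\theta_i^2)\Big|-\frac\epsilon{48}\Big(\sum_{i\in J}\theta_i^2+m\Big)
\]
exceeds $z\ge0$ with probability at most $4e^{-c(m+z)}$, where $c$ depends only on $\epsilon$. There are $m$ such intervals, so the positive part of the supremum over all $J$ has bounded mean.

We have $k_i\le1$. If $k_i>0$, then $h_i(\beta)>1/4$ and hence $i\le16V(\beta)$. The function $k^L$ is the positive part of a rational function of degree at most four. So each set $\{i:k_i>z\}$ is a union of at most three intervals. Integrating over $z\in(0,1)$ gives the first bound.

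Next, $\ell(\alpha)-R_\theta(\alpha)=\sum_ih_i^2(\xi_i^2-1)-2G$ with $G=\sum_ih_i(1-h_i)\theta_i\xi_i$. The sets $\{i:h_i^2>z\}$ are initial intervals. The same integration, applied with $\theta=0$, bounds the first sum by $\epsilon V(\alpha)$ plus a variable of bounded mean.

Let a prime denote the derivative in $\log\alpha$. Direct computation gives $\E[(G')^2]\le\E[G^2]\le\min(B_\theta,B_\theta')$. Since $G\to0$ as $\alpha\to0$,
\[
\E\sup_{B_\theta(\alpha)\le s}G^4\le4\int_{B_\theta\le s}\E|G^3G'|\,d\log\alpha\le C\int_{B_\theta\le s}B_\theta B_\theta'\,d\log\alpha\le Cs^2 .
\]
The range $2^l<B_\theta\le2^{l+1}$ therefore contributes at most $C\epsilon^{-3}2^{-l}$ to $\E\sup_\alpha(2|G|-\epsilon B_\theta)_+$, and the range $B_\theta\le1$ contributes at most $C$. Summing over $l\ge0$ proves the second bound.
\end{proof}

\begin{theorem}\label{thm:two}
The following statements hold for the predictive risk.
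\begin{itemize}
\item[(i)] For each $L>2$ there is a constant $C_L$ such that every $A$ admits an $(L,C_L)$-accurate rule for which $\|X_{\hat\alpha}\|_F$ is a $C_L$-Lipschitz function of $y$. In particular, $\sup_\theta\Var_\theta\|X_{\hat\alpha}\|_F\le C_L^2$.
\item[(ii)] For each $L<2$ there is an operator $A$ for which every $(L,r)$-accurate rule, with any $r$, has $\sup_\theta\Var_\theta\|X_{\hat\alpha}\|_F=\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i). Let $\kappa\in(0,1)$ and $\epsilon=\kappa/6$. For $\beta<\alpha$ put $k_i=k^{2+\kappa}(\lambda_i)$ and $b=(2+\kappa)V(\beta)-V(\alpha)$. Define $\hat\alpha$ by
\[
V(\hat\alpha)^{1/2}=\sup_{\beta<\alpha}\Big\{V(\alpha)^{1/2}-\frac{18}\kappa\Big(\Big(b+\sum_ik_i\Big)^{1/2}-\Big(\sum_ik_iy_i^2\Big)^{1/2}\Big)_+\Big\}.
\]
The right-hand side is nonnegative, as one sees by letting $\beta\to\infty$. It is $(18/\kappa)$-Lipschitz in $y$. Take $Z$ from Lemma \ref{lem:uniform}.

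Consider a pair with $V(\alpha)>R_\theta^*+Z/\epsilon$. Some $\beta'$ has $R_\theta(\beta')<V(\alpha)$, and necessarily $\beta'>\alpha$. Thus $\sum_ik_i\theta_i^2\le B_\theta(\alpha)\le B_\theta(\beta')<V(\beta)$. Lemma \ref{lem:uniform} gives $\sum_ik_i(y_i^2-1)\le(1+\kappa/2)V(\beta)$. Since $b\ge(1+\kappa)V(\beta)$ and $b+\sum_ik_i\le19V(\beta)$, the expression in braces is negative. We conclude that
\[
V(\hat\alpha)\le R_\theta^*+Z/\epsilon .
\]
For $\beta\ge\hat\alpha$, this gives $R_\theta(\hat\alpha)\le2R_\theta(\beta)+Z/\epsilon$.

If $\beta<\alpha<\hat\alpha$, the subtracted term in the braces must be positive, i.e., $\sum_ik_i(y_i^2-1)<b$. By Lemma \ref{lem:uniform},
\[
R_\theta(\alpha)-(2+\kappa)R_\theta(\beta)\le\sum_ik_i\theta_i^2-b\le C\epsilon V(\beta)+2Z .
\]
Let $\alpha\to\hat\alpha$. The two cases together give $R_\theta(\hat\alpha)\le(2+C\kappa)R_\theta^*+Z/\epsilon$. Now use the second bound of Lemma \ref{lem:uniform}, take expectations, and choose $\kappa$ small.

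\medskip
\noindent Part (ii). Take $s_i=i^{-p}$ with $L_*(p)>L$. The first paragraph of the proof of Theorem \ref{thm:threshold}(ii) applies with $V$ in place of $N$, by \eqref{eq:V}.
\end{proof}

\subsection{Severely ill-posed problems and \texttt{PRO}}

For exponentially decaying singular values, a small change of $\|X_\alpha\|_F$ corresponds to a large change of $\alpha$. Stability of the parameter itself is then much more expensive.

\begin{proposition}\label{prop:severe}
Let $s_i^2=e^{-i}$ for $1\le i\le n$, and fix $r>0$. For small $\tau$ and large $n$, the infimum of all $L$ for which some $(L,r)$-accurate rule has $\sup_\theta\Var_\theta\log\hat\alpha\le\tau^2$ is of exact order $n^{1+\gamma}/\tau^2$. The constants depend only on $r$.
\end{proposition}
\begin{proof}
Take $\phi=\tau^{-1}\log(1/\alpha)$, and note that $\bar\alpha\asymp1$. By Theorem \ref{thm:main} with $\epsilon=1/2$ and Proposition \ref{prop:single}, it suffices to show that $S_1(L,r)^2\asymp n^{1+\gamma}/(L\tau^2)$ for $L\ge4$.

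We have $V(0^+)\asymp\lambda_n^{-\gamma}n^{1-\gamma}$. So $\alpha=\lambda_n$ oversmooths a single coefficient $\theta_n^2=CLn^{1-\gamma}$, which gives the lower bound.

Conversely, let $\alpha$ oversmooth a single coefficient $\theta_i$ by comparison with $\beta$, and put $m=\max(i,\log(1/\alpha))$. Then $h_i(\beta)\ge1/2$, so $\beta\le e^{-m}$ and $V(\beta)\ge c\lambda_i^{-\gamma}\min(m,n)^{1-\gamma}$. Also $1-h_i(\alpha)\le e^{i-m}$ and $B_\theta(\alpha)>(L-1)V(\beta)$. Hence
\[
\theta_i^2\ge cL\min(m,n)^{1-\gamma}e^{2(m-n)_+}\ge cLm^2n^{-1-\gamma}.
\]
Since $\log(\bar\alpha/\alpha)\le Cm$, the upper bound follows.
\end{proof}

\begin{remark}
Inequality \eqref{eq:bessel} also explains the form of \texttt{PRO}. Let $\rho=\|\theta\|$ and let the data have dimension $n$. The unbiased SNR estimate in \cite{BJ} has relative standard deviation $(4\rho^2+2n)^{1/2}/\rho^2$. This is of order $1/\rho$ when $\rho^2\ge n$, as in their experiments. Suppose that $A$ has rank at least two, and that $\log\hat\alpha$ has standard deviation at most $K/\rho$ on the sphere $\|\theta\|=\rho$. By \eqref{eq:bessel}, $\E_\theta\log\hat\alpha$ varies by at most $\pi K$ on this sphere. Thus any rule as stable as the SNR estimate is concentrated within a bounded factor of a function of the SNR alone.
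\end{remark}

\section{Conclusion}\label{sec:concl}

We have characterized, for every matrix, which oracle inequalities are compatible with a given small variance of the Tikhonov parameter. For polynomially decaying singular values, this gives the exact trade-off curve for the reconstruction risk and the exact threshold for the predictive risk. Over all spectra, a stable noise amplification costs a factor two in predictive risk.

The lower bounds apply in particular to rules that do not know $\sigma$. In the infinite model of Section \ref{sec:poly}, the data determine $\sigma$ by the law of large numbers, so the upper bounds there hold for such rules as well. We have not treated upper bounds for finite matrices with unknown $\sigma$, and we have no closed formula for $v_0(L)$ when $L_*\le L\le2$. The remainders in our oracle inequalities are not optimized, and the performance of the rules on small samples remains to be tested.

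\end{document}
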